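# CONDITIONAL QUANTILES OF STOCHASTIC CODES: THE EXACT VALUE OF SEEDS AND OF SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls to a stochastic code are needed to estimate its conditional quantile within $\varepsilon$, uniformly on $[0,1]^d$. The code is $s$-Hölder in its input and has no regularity in its seed. If every call uses a new seed, the answer is $\varepsilon^{-\max(2+d/s,\,1+d)}\log(1/\varepsilon)$. Choosing the inputs sequentially does not help, and the term $\varepsilon^{-1-d}$ is present even for affine codes. If seeds can be replayed and the calls are made in $R$ batches, the answer is $\varepsilon^{-2}+\varepsilon^{-1-\kappa_R}\log(1/\varepsilon)$, where $\kappa_R=\max\{(d-1)/s,\ 1/\sum_{i=1}^R(s/d)^i\}$. Upper and lower bounds agree up to constants, except for a logarithmic gap when $\kappa_R=1$. In particular, we characterize when the whole quantile surface costs no more than the quantile at one point.

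## 1. Introduction

In a computer experiment, the scarce resource is the number of runs. This paper computes how many are needed to learn a quantile of the output as a function of the input.

### 1.1. Stochastic code and seeds

A stochastic code returns
$$Y=g(x,\omega),\qquad x\in I:=[0,1]^d,$$
where $\omega$ is a random seed. The map $g$ and the law of $\omega$ are unknown. Let $F_x$ be the distribution function of $g(x,\omega)$. For a fixed $\alpha\in(0,1)$, the target is the surface
$$\theta^*(x):=F_x^{-1}(\alpha),\qquad x\in I.$$

Labopin-Richard, Gamboa and Garivier [14] estimate $\theta^*$ from independent runs at random inputs. They combine the Robbins–Monro algorithm with nearest neighbours and obtain a mean square error of order almost $n^{-1/(1+d)}$. They close by asking whether the error can be reduced by choosing each new input. We show that the answer depends on whether the seed can be replayed.

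Let $\omega_1,\omega_2,\dots$ be independent seeds, which are never observed. A *call* $(x,i)$ returns $g(x,\omega_i)$. We call $i$ its *label*. A procedure has *$R$ batches* if it submits at most $R$ successive lists of calls. Each list may depend on the answers to the earlier lists and on an auxiliary randomization. The value $R=\infty$ stands for a fully sequential procedure. A procedure uses *fresh seeds* if it never repeats a label, as in [14]. Repeating labels is the practice known as common random numbers.

### 1.2. The algorithms

Both of our algorithms write the indicator $\mathbf 1_{Y\le t}$ as a telescopic sum over the precisions $\delta_\ell=2^{-\ell}$. With fresh seeds, each term is averaged over a neighbourhood of $x$ whose size depends on $\ell$. With replayed seeds, the term $\ell$ is computed from interpolants of the trajectories $g(\cdot,\omega_i)$. From one batch to the next, a trajectory is refined only where it is close to the current estimate of $\theta^*$.

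Conditional quantiles have been estimated from independent data by Bhattacharya and Gangopadhyay [1], by Chaudhuri [4] and, for simulators, by Plumlee and Tuo [16]. When $\theta^*$ itself is $s$-Hölder, one recovers the regression rate $n^{-s/(2s+d)}$ of Stone [18]. Castro, Willett and Nowak [3] show that active sampling does not improve this regression rate. These results do not settle our problem, because a smooth code need not have a smooth quantile (see Section 3.1). Affine codes are random coefficient models, whose link with the Radon transform is used by Beran, Feuerverger and Hall [2].

The multilevel method for a parametric *mean* is due to Heinrich and Sindambiwe [13]. Heinrich [12] studies the role of adaption in that problem, and Rosenbaum and Staum [17] apply the method to simulators. Giles, Nagapetyan and Ritter [9] treat the distribution function of one random variable by smoothing the indicator. The idea of refining only the samples near a threshold comes from Elfverson et al. [7, 8]. It is developed by Haji-Ali, Spence and Teckentrup [11] and by Crépey, Frikha, Louzi and Spence [6]. These four papers give upper bounds for one probability or one quantile.

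We borrow both the multilevel decomposition and selective refinement. To our knowledge, the exponent $1+d$, the exponent $1+(d-1)/s$, the dependence on $R$, and the matching lower bounds are new.

Section 2 states the results and Section 3 illustrates them. Section 4 lists what is left open. The proofs are in Section 5.

## 2. Main results

### 2.1. Notations and assumptions

Fix $s>0$. Put $\sigma=\min(s,1)$, $\underline s=\lceil s\rceil-1$ and $\alpha_0=\min(\alpha,1-\alpha)/4$. The norm $\|f\|_s$ is the maximum of the sup norms of the derivatives of order at most $\underline s$ and of the $(s-\underline s)$-Hölder constants of those of order $\underline s$.

**Assumption A1.** The map $g$ is measurable and $\|g(\cdot,\omega)\|_s\le L$ for every $\omega$.

Nothing else is asked about the dependence on the seed, which may live in any probability space.

**Assumption A2.** For every $x$, the law of $g(x,\omega)$ has a density bounded by $C_+$.

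**Assumption A3.** For every $x$ and every $t\in[-L,L]$, $\ |F_x(t)-\alpha|\ge C_-|t-\theta^*(x)|$.

Assumption A3 is a uniform version of the inequality in Lemma 2.2 of [14]. For $s\ge1$, A1 and A2 imply the Lipschitz condition on $x\mapsto F_x$ assumed there.

We fix $L\ge2$, $C_+\ge2$ and $0<C_-\le\alpha_0/(8L)$. These restrictions serve only in the lower bounds. Let $\mathcal G$ be the class of codes satisfying A1–A3. The letters $c,C$ and the symbols $\asymp$, $O$ refer to positive constants depending only on $d,s,\alpha,L,C_\pm$ and $R$. The precision $\varepsilon$ is always small enough.

Let $N_R(\varepsilon)$ be the least $n$ for which some procedure with $R$ batches and at most $n$ calls satisfies
$$\sup_{\mathcal G}\ \mathbb P\big(\|\hat\theta-\theta^*\|_\infty>\varepsilon\big)\le\tfrac14 .$$
Define $N_{\rm fresh}(\varepsilon)$ in the same way for fully sequential procedures with fresh seeds.

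### 2.2. Fresh seeds

**Theorem 2.1.** *Let $\nu=\max(2+d/s,\ 1+d)$. Then*
$$N_{\rm fresh}(\varepsilon)\asymp\varepsilon^{-\nu}\log(1/\varepsilon).$$
*The upper bound is attained with independent uniform inputs. The lower bound $c\,\varepsilon^{-1-d}\log(1/\varepsilon)$ already holds for the codes of $\mathcal G$ that are affine in $x$.*

**Sketch of proof.** The detail of $F_x$ at scale $\delta$ can be averaged in $x$ over a distance of about $\min(\varepsilon^{1/s},\delta)$. The coarsest scale then costs $\varepsilon^{-2-d/s}$ and the finest costs $\varepsilon^{-1-d}$.

For the new lower bound, we modify the law of a random hyperplane only when it passes within $\varepsilon$ of a hidden point. At other inputs the modifications cancel, because the slope has a smooth density. The quantile moves by $\varepsilon$, but the law of $(X,Y)$ changes essentially on a set of volume $\varepsilon^{d+1}$.

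**Corollary 2.1.** *For $n$ independent runs at uniform inputs and any $x\in I$,*
$$\inf_{\hat\theta}\ \sup_{\mathcal G}\ \mathbb E\big(\hat\theta(x)-\theta^*(x)\big)^2\asymp n^{-2s/(2s+d)}+n^{-2/(1+d)}.$$

**Comparison with other results.** For $s\le1$ this is the classical rate. For $s>1$ it is faster than the Lipschitz rate $n^{-2/(2+d)}$, although $\theta^*$ may fail to be differentiable. When $d\ge2$, the gain stops at $s=d/(d-1)$. Thus for twice differentiable codes the minimax risk is $n^{-2/(1+d)}$, the square of the bound in [14]. No further smoothness in $x$ improves it.

### 2.3. Replayed seeds

For $R\in\{1,2,\dots,\infty\}$, put
$$\tau_R=\sum_{i=1}^R\Big(\frac sd\Big)^i,\qquad \kappa_R=\max\Big\{\frac{d-1}{s},\ \frac1{\tau_R}\Big\}.$$
The sequence $\kappa_R$ is nonincreasing, from $\kappa_1=d/s$ to $\kappa_\infty=(d-\sigma)/s$.

**Theorem 2.2.** *Let $1\le R\le\infty$. If $\kappa_R\ne1$, then*
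$$N_R(\varepsilon)\asymp\varepsilon^{-2}+\varepsilon^{-1-\kappa_R}\log(1/\varepsilon).$$
*If $\kappa_R=1$, then $c\,\varepsilon^{-2}\log(1/\varepsilon)\le N_R(\varepsilon)\le C\varepsilon^{-2}\log^4(1/\varepsilon)$.*

**Sketch of proof.** The level of precision $\delta$ needs about $\delta/\varepsilon^2$ seeds. For each of them, $R$ batches and about $\delta^{-\kappa_R}$ calls suffice to locate the region where the trajectory is within $\delta$ of $\theta^*$.

For the lower bound, we give the trajectories independent fluctuations on nested cubes. There are $R+1$ generations of cubes and only $R$ batches. A seed can therefore reach the last generation only by crossing two generations in one batch. Such a call is made blindly, and it is rarely informative.

**Corollary 2.2.** *We have $N_R(\varepsilon)\asymp\varepsilon^{-2}$ if and only if $s>d-1$ and $\tau_R>1$.*

This follows directly from the theorem, whose lower bound excludes the case $\kappa_R=1$. The order $\varepsilon^{-2}$ is the cost of the quantile at a single input.

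**Comments on the exponents.** Up to logarithms, the cost is $1/\varepsilon$ raised to the following power.

| | design fixed in advance | sequential design |
|---|---|---|
| fresh seeds | $\max(2+d/s,\ 1+d)$ | $\max(2+d/s,\ 1+d)$ |
| replayed seeds | $\max(2,\ 1+d/s)$ | $\max(2,\ 1+(d-\sigma)/s)$ |

For $s\le1$, the first row is the *product* of the Monte Carlo cost $\varepsilon^{-2}$ and of the cost $\varepsilon^{-d/s}$ of approximating a deterministic code. The last entry is their *sum*. For $s\ge1$, sequential design with replay removes exactly one input dimension. By contrast, Chen, Ankenman and Nelson [5] found that common random numbers are detrimental to prediction by stochastic kriging.

**Remark 2.1.** *The exponents of Theorem 2.2 are the same for the $L^p(I)$ loss, $1\le p<\infty$. At least $c(\varepsilon^{-2}+\varepsilon^{-1-\kappa_R})$ calls are needed for that loss.*

**Remark 2.2.** *Assumption A2 cannot be dropped. Under A1 and A3 alone, even fully sequential procedures with replay need $c\,\varepsilon^{-2-d/s}\log(1/\varepsilon)$ calls.*

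## 3. Numerical illustrations

The values in this section are exact computations.

### 3.1. An affine code with a nonsmooth median

Let $d=1$ and $\alpha=1/2$. Let $U$ be uniform on $[0,1]$, and let $V$ have density $1/2$ on $[0,1/2]$ and $3/2$ on $[1/2,1]$. According to a fair coin, the trajectory is $x\mapsto U$ or $x\mapsto V+x/2$. Then $\theta^*(1/2)=3/4$. The slope of $\theta^*$ is $3/10$ to the left of $1/2$ and $1/6$ to the right. So the trajectories are affine and the median has a kink.

### 3.2. Values of the exponent

A star marks the case $\kappa_R=1$.

| $(d,s)$ | fresh | $R=1$ | $R=2$ | $R=3$ | $R=\infty$ |
|---|---|---|---|---|---|
| (1,1) | 3 | 2* | 2 | 2 | 2 |
| (2,1) | 4 | 3 | 7/3 | 15/7 | 2* |
| (3,1) | 5 | 4 | 13/4 | 40/13 | 3 |
| (3,3) | 4 | 2* | 2 | 2 | 2 |
| (6,2) | 7 | 4 | 7/2 | 7/2 | 7/2 |

In dimension one, the cost $\varepsilon^{-2}$ requires $s>1$ with one batch, $s>(\sqrt5-1)/2$ with two, and $s>1/2$ with arbitrarily many. In dimension $d\ge3$, two batches reach this cost whenever any procedure does.

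## 4. Conclusion and perspectives

In the minimax sense, choosing the inputs is worth at most a constant factor when the seeds are fresh. It can be worth a power of $1/\varepsilon$ when they are replayed, and Theorem 2.2 gives the value of each additional batch.

Some questions remain. We have not determined the power of the logarithm when $\kappa_R=1$, nor the rate with fresh seeds under an integrated loss. Our procedures use the values of $s$, $L$ and $C_\pm$. Finally, A1 excludes codes whose trajectories jump when the input varies.

## 5. Annexes: technical lemmas and proofs

### 5.1. Technical lemmas and notations

Quantiles are monotone and commute with translations. Hence A1 gives $|\theta^*|\le L$ and
$$|g(x,\omega)-g(z,\omega)|+|\theta^*(x)-\theta^*(z)|\le C|x-z|^\sigma. \tag{1}$$
With $\tau_0=0$, we also have
$$(d/s)\,\tau_r-\tau_{r-1}=1\qquad(r\ge1). \tag{2}$$

We use Bernstein's inequality in the following form. Consider the mean of $n$ i.i.d. variables bounded by $b$, with second moment at most $v$. It deviates from its expectation by at least $u$ with probability at most $2\exp(-cnu^2/(v+bu))$. For the chain rule for the Kullback–Leibler divergence, Pinsker's inequality, the two-point method and Assouad's lemma, see [19, Chapter 2].

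Fix a smooth $\varphi$ with values in $[0,1]$, compactly supported in the open unit cube and equal to $1$ on the concentric cube of half the side. We call this smaller cube the *middle*. For a cube $Q$, let $\varphi_Q$ be the rescaled copy of $\varphi$. For disjoint open cubes of side $h\le1$,
$$\Big\|\sum_Q a_Q\varphi_Q\Big\|_s\le Ch^{-s}\max_Q|a_Q|. \tag{3}$$

**Lemma 5.1.** *For $0<\delta\le1$, there is a partition of $I$ into at most $C\delta^{-d/s}$ cubes of diameter at most $\delta^{1/s}$, called $\delta$-cells, and a map $\Pi_\delta$ with the following properties for $\|f\|_s\le L$.*

1. *$\|\Pi_\delta f-f\|_\infty\le\delta$.*
2. *On each cell, $\Pi_\delta f$ is determined by the values of $f$ at no more than $C$ fixed points, the nodes of the cell.*
3. *$\Pi_\delta f$ takes values in $\delta\mathbb Z$ and is constant on each piece of a fixed partition with at most $C\delta^{-d/\sigma}$ pieces.*

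*Proof.* Take equal cubes whose side is a small multiple of $\delta^{1/s}$. On each, use tensor Lagrange interpolation of degree $\underline s$. It reproduces the Taylor polynomial of $f$ and has bounded norm, so its error is at most $\delta/4$. Subdivide the cells into cubes on which $f$ oscillates by at most $\delta/4$. A side of order $\delta^{1/\sigma}$ suffices. On each small cube, take the value of the interpolant at the centre and round it to the nearest multiple of $\delta$. □

**Lemma 5.2.** *Let $8\le k\le m/2$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,m\}$ that is closed under taking subsets and contains at least half of the sets of size $k$. Let $(P_S)_{S\in\mathcal S}$ be probability measures, and let $(E_S)$ be disjoint events with $P_S(E_S)\ge3/4$. Put*
$$D=\max_{S\in\mathcal S}\ \sum_{j\notin S,\ S\cup\{j\}\in\mathcal S}{\rm KL}(P_S\,\|\,P_{S\cup\{j\}}).$$
*Then $D\ge\frac m{10}\log k$.*

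*Proof.* Let $T\in\mathcal S$ have size $k$, and put $p_j=P_T(E_{T\setminus\{j\}})$ for $j\in T$. Data processing gives
$${\rm KL}(P_{T\setminus\{j\}}\|P_T)\ge\tfrac34\log(1/p_j)-\log2.$$
Since $\sum_jp_j\le1$, convexity shows that these $k$ divergences sum to at least $k(\frac34\log k-\log2)\ge\frac5{12}k\log k$. Summing over $T$,
$$\binom m{k-1}D\ \ge\ \frac12\binom mk\cdot\frac5{12}\,k\log k .$$
We conclude with $k\binom mk=(m-k+1)\binom m{k-1}$. □

**Lemma 5.3.** *Suppose that A1 holds. Suppose that, for every $x$, the output density is at most $2$, is at least $1/2$ on $[\alpha-\alpha_0,\alpha+\alpha_0]$, and that $|F_x(\alpha)-\alpha|\le\alpha_0/4$. Then the code belongs to $\mathcal G$, and*
$$\tfrac12|F_x(\alpha)-\alpha|\le|\theta^*(x)-\alpha|\le2|F_x(\alpha)-\alpha|.$$

*Proof.* The display follows from the density bounds. It gives $|\theta^*(x)-\alpha|\le\alpha_0/2$. Hence $|F_x(t)-\alpha|\ge\frac12\min(|t-\theta^*(x)|,\alpha_0/2)$. This implies A3, because $|t-\theta^*(x)|\le2L$. □

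**Convention for the lower bounds.** For small $\eta$, we build codes indexed by $S\in\mathcal S$ whose quantile surfaces are pairwise at least $c\eta$ apart. We take $\eta$ to be a large constant multiple of $\varepsilon$. The events $E_S=\{\|\hat\theta-\theta_S^*\|_\infty\le\varepsilon\}$ are then disjoint. So Lemma 5.2 applies to the laws $P_S$ of the complete record of any successful procedure with $n$ calls.

Unless stated otherwise, $\mathcal S$ contains all subsets and $k=\lfloor m/2\rfloor$. The variable $U$ is uniform on $[0,1]$. The letter $\Lambda$ denotes a large constant, chosen before $\eta$.

### 5.2. Proof of Theorem 2.1 and Corollary 2.1: upper bounds

#### 5.2.1. The estimator

It suffices to reach precision $C\varepsilon$ for $\varepsilon=2^{-J}$. Let $H$ be smooth and nonincreasing, with $H=1$ on $(-\infty,-1]$ and $H=0$ on $[1,\infty)$. Put
$$\psi_0=H,\qquad\psi_\ell(y)=H(y/\delta_\ell)-H(y/(2\delta_\ell))\quad(1\le\ell\le J).$$
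Then $\sum_\ell\psi_\ell(y)=H(y/\varepsilon)$ and $|\psi_\ell^{(i)}|\le C_i\delta_\ell^{-i}$. For $\ell\ge1$, $\psi_\ell$ vanishes outside $[-2\delta_\ell,2\delta_\ell]$.

Let $M_0=4\lceil s\rceil$. Choose a bounded function $W$, supported in $[0,1]^d$, with $\int WP=P(0)$ for all polynomials $P$ of degree at most $2M_0\lceil s\rceil$. Put $W_{x,h}(z)=h^{-d}W(D_x(z-x)/h)$. Here $D_x$ is diagonal, with entry $1$ if $x_i\le1/2$ and $-1$ otherwise. This kernel is supported in $I$ when $h\le1/2$. Define
$$h_\ell=\tfrac12\min\Big\{\varepsilon^{1/s}\delta_\ell^{1/(2d)},\ \delta_\ell(\varepsilon/\delta_\ell)^{1/M_0}\Big\},$$
$$\hat F_x(t)=\frac1n\sum_{i=1}^n\sum_{\ell=0}^JW_{x,h_\ell}(X_i)\,\psi_\ell(Y_i-t).$$
Note that $h_\ell^\sigma\le\delta_\ell$.

#### 5.2.2. Bias

Fix $\ell$ and $\omega$, and write $f=g(\cdot,\omega)$, $h=h_\ell$, $\delta=\delta_\ell$. Let $P$ be the Taylor polynomial of $f$ at $x$, of degree $\underline s$. On the support of the kernel, $|f-P|\le Ch^s$ and $|P-f(x)|\le Ch$. Therefore
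$$\psi_\ell(f(z)-t)=\sum_{i<2M_0}\frac{\psi_\ell^{(i)}(f(x)-t)}{i!}\,(P(z)-f(x))^i+O\Big(\frac{h^s}\delta+\Big(\frac h\delta\Big)^{2M_0}\Big).$$
The sum is a polynomial in $z$ that the kernel reproduces. Thus
$$\Big|\int W_{x,h}(z)\psi_\ell(f(z)-t)\,dz-\psi_\ell(f(x)-t)\Big|\le C\Big(\frac{h^s}\delta+\Big(\frac h\delta\Big)^{2M_0}\Big).$$

For $\ell\ge1$, the left side vanishes unless $|f(x)-t|\le2\delta+Ch^\sigma\le C\delta$. By A2 this event has probability at most $C\delta$. For $\ell=0$ we have $\delta=1$. In both cases the expectation of the left side is at most
$$C\big(h^s+\delta(h/\delta)^{2M_0}\big)\le C\big(\varepsilon\,\delta^{s/(2d)}+\varepsilon^2/\delta\big).$$
The sum over $\ell$ is $O(\varepsilon)$. By A2 again, $\mathbb EH((g(x,\omega)-t)/\varepsilon)=F_x(t)+O(\varepsilon)$. So the bias of $\hat F_x(t)$ is $O(\varepsilon)$.

#### 5.2.3. Fluctuations and conclusion

By A2, the second moment of $W_{x,h_\ell}(X)\psi_\ell(Y-t)$ is at most
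$$C\delta_\ell h_\ell^{-d}\le C\varepsilon^{-d/s}\delta_\ell^{1/2}+C\varepsilon^{1-d}(\delta_\ell/\varepsilon)^{1-d(1-1/M_0)}.$$
If $d\ge2$, the last exponent is at most $-1/2$. If $d=1$, the last term is at most $C\varepsilon^{-1/s}\delta_\ell^{1/M_0}$. By Minkowski's inequality, the sum over $\ell$ has second moment at most $C\varepsilon^{2-\nu}$. It is also bounded by
$$C\sum_\ell h_\ell^{-d}\le C(\varepsilon^{-d/s-1/2}+\varepsilon^{-d})\le C\varepsilon^{1-\nu}.$$
Hence, for all $u$ larger than a constant,
$$\mathbb P\big(|\hat F_x(t)-F_x(t)|\ge u\varepsilon\big)\le2\exp(-c\,u\,n\varepsilon^\nu). \tag{4}$$

Let $\hat\theta(x)$ minimize $|\hat F_x(t)-\alpha|$ over $t\in\varepsilon\mathbb Z\cap[-L,L]$. Let $t^*$ be a point of this grid within $\varepsilon$ of $\theta^*(x)$. If $\hat\theta(x)=t$, then A2 and A3 give
$$C_-|t-\theta^*(x)|\le|\hat F_x(t)-F_x(t)|+|\hat F_x(t^*)-F_x(t^*)|+C_+\varepsilon. \tag{5}$$

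For the theorem, compute $\hat\theta$ on a grid of mesh $\varepsilon^{1/\sigma}$ and extend it by the nearest grid point. The number of pairs $(x,t)$ is polynomial in $1/\varepsilon$. With $n\ge C\varepsilon^{-\nu}\log(1/\varepsilon)$, a union bound in (4), together with (1) and (5), gives $\|\hat\theta-\theta^*\|_\infty\le C\varepsilon$ with probability at least $3/4$.

For the corollary, choose $\varepsilon$ with $n\varepsilon^\nu\asymp1$. By (4) and (5), $\mathbb P(\hat\theta(x)=t)\le C\exp(-c|t-\theta^*(x)|/\varepsilon)$. Summing over the grid gives a mean square error $O(\varepsilon^2)$. □

### 5.3. Proof of Theorem 2.1 and Corollary 2.1: lower bounds

Let $p_S(x,\cdot)$ be the output density at $x$. With fresh seeds, the chain rule gives, for any sequential choice of inputs,
$$D\le n\,\max_S\,\sup_x\,\sum_j{\rm KL}\big(p_S(x,\cdot)\,\|\,p_{S\cup\{j\}}(x,\cdot)\big). \tag{6}$$
The sum is over the same indices as in Lemma 5.2.

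#### 5.3.1. The exponent $2+d/s$

This construction is the classical one. Let $\rho$ be smooth and compactly supported in $(0,1)$, with $0\le\rho\le1$ and $\rho(\alpha)=1$. For small $a\ge0$, the law $\mu_a$ of $U+a\rho(U)$ has density $1+O(a)$ on $[0,1]$ and quantile $\alpha+a$. In particular ${\rm KL}(\mu_0\|\mu_a)\le Ca^2$.

Take $m\asymp\eta^{-d/s}$ disjoint cubes $Q_j$ of side $\Lambda\eta^{1/s}$, and put
$$g_S(x,U)=U+\eta\,\rho(U)\sum_{j\in S}\varphi_{Q_j}(x).$$
These codes belong to $\mathcal G$ by (3) and Lemma 5.3. At the centre of $Q_j$ the quantile is $\alpha+\eta\mathbf 1_{j\in S}$. By (6), $D\le Cn\eta^2$. Lemma 5.2 gives $n\ge c\eta^{-2-d/s}\log(1/\eta)$.

#### 5.3.2. The exponent $1+d$

Fix an odd integer $M>d$. Let $\Psi$ be the Legendre polynomial of degree $M$ on $[-1,1]$, extended by zero. Then $|\Psi|\le1$, the moments of $\Psi$ of order less than $M$ vanish, and $\bar\Psi:=\int_{-1}^0\Psi\ne0$.

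Let $w$ be an even smooth probability density supported in $\{\alpha_0/(2\sqrt d)\le|b|\le\alpha_0/\sqrt d\}$. Let $z_1,\dots,z_m$ be the points of $\Lambda\eta\mathbb Z^d\cap I$, so that $m\asymp\eta^{-d}$.

*The family $\mathcal S$.* Put $k_0=2d+4$. A set $S$ belongs to $\mathcal S$ if every slab
$$\{x\in I:|u+b\cdot x-\alpha|\le\eta\},\qquad u\in[0,1],\ b\in{\rm supp}\,w,$$
contains fewer than $k_0$ of the points $z_j$, $j\in S$. This family is closed under taking subsets.

By discretizing $(u,b)$, each slab is contained in one of $C\eta^{-d-1}$ fixed slabs of the same form with $2\eta$ in place of $\eta$. Since $|b|$ is bounded below, each fixed slab contains a fraction at most $C\eta$ of the grid. Take $k=\lceil\eta^{-1/2}\rceil$. A uniform set of size $k$ then falls outside $\mathcal S$ with probability at most
$$C\eta^{-d-1}(Ck\eta)^{k_0}=O(\eta).$$
So $\mathcal S$ satisfies the hypothesis of Lemma 5.2.

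*The codes.* Put $\lambda=1/(2k_0)$. The trajectory is $x\mapsto A+B\cdot x$, where the seed $(A,B)$ has density
$$\mathbf 1_{[0,1]}(u)\,w(b)\Big(1+\lambda\sum_{j\in S}\Psi\Big(\frac{u+b\cdot z_j-\alpha}{\eta}\Big)\Big).$$
The last factor lies in $[1/2,3/2]$ because $S\in\mathcal S$. Each term of the sum is supported in $0<u<1$ and has integral zero in $u$. So this is a probability density. The output density is
$$p_S=p_\emptyset+\lambda\sum_{j\in S}q_j,\qquad q_j(x,y)=\int\Psi\Big(\frac{y-\alpha-b\cdot(x-z_j)}\eta\Big)w(b)\,db .$$
We have $p_\emptyset/2\le p_S\le3p_\emptyset/2$. Moreover $p_\emptyset\le1$, with equality for $|y-\alpha|\le2\alpha_0$. For $S=\emptyset$ we have $F_x(\alpha)=\alpha$, since $w$ is even.

*Cancellation.* Let $r=|x-z_j|$. The function $q_j(x,\cdot)$ is bounded by $1$ and supported in $|y-\alpha|\le\eta+\min(r,\alpha_0)$. For $r>0$, let $v$ be the marginal of $w$ in the direction of $x-z_j$. Its derivatives are bounded uniformly in the direction. Expanding $v$ and using the vanishing moments,
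$$q_j(x,y)=\frac\eta r\int\Psi(u)\,v\Big(\frac{y-\alpha-\eta u}{r}\Big)du=O\big((\eta/r)^{M+1}\big).$$
Consequently, with a constant independent of $\Lambda$,
$$\int q_j(x,y)^2dy\le\int|q_j(x,y)|\,dy\le C\eta\,(1+|x-z_j|/\eta)^{-M}. \tag{7}$$

Since $M>d$, the sum of (7) over $j$ is $O(\eta)$, uniformly in $x$. Lemma 5.3 therefore shows that the codes belong to $\mathcal G$. Furthermore,
$$F_{z_j}(\alpha)-\alpha=\lambda\eta\big(\bar\Psi\,\mathbf 1_{j\in S}+O(\Lambda^{-M})\big).$$
Choose $\Lambda$ so that the remainder is at most $|\bar\Psi|/10$. By Lemma 5.3, $|\theta_S^*(z_j)-\alpha|$ is at least $0.45\,\lambda\eta|\bar\Psi|$ if $j\in S$, and at most $0.2\,\lambda\eta|\bar\Psi|$ otherwise. The surfaces are thus $c\eta$ apart.

Bounding the divergence by the $\chi^2$ divergence, each term in (6) is at most $2\lambda^2\int q_j^2$. Hence $D\le Cn\eta$, and Lemma 5.2 gives $n\ge c\eta^{-1-d}\log(1/\eta)$. This proves Theorem 2.1.

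#### 5.3.3. The pointwise bound

In each of the two constructions, compare $S=\emptyset$ with a single perturbation centred at $x$. The two quantiles at $x$ differ by at least $c\eta$. For uniform inputs, the divergence between the samples is at most $Cn\eta^{2+d/s}$ in the first case. In the second it is at most $Cn\eta^{1+d}$, by integrating (7) over the input. The two-point method gives Corollary 2.1. □

### 5.4. Proof of Theorem 2.2: upper bound

The procedure is made of *stages*. Each stage estimates $\theta^*$, using the outputs of earlier stages to avoid useless calls. A stage has a depth $J$, a failure probability $p$ and an exponent $\kappa$.

#### 5.4.1. An ideal estimator

Write $g^\delta(x,\omega)=(\Pi_\delta g(\cdot,\omega))(x)$, and put
$$\Delta_0(x,t,\omega)=\mathbf 1_{g^1(x,\omega)\le t},\qquad\Delta_\ell(x,t,\omega)=\mathbf 1_{g^{\delta_\ell}(x,\omega)\le t}-\mathbf 1_{g^{2\delta_\ell}(x,\omega)\le t}.$$
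For $\ell\ge1$,
$$|g(x,\omega)-t|>2\delta_\ell\ \Longrightarrow\ \Delta_\ell(x,t,\omega)=0. \tag{8}$$
Thus $\mathbb E\Delta_\ell^2\le C\delta_\ell$. By Lemma 5.1, there are at most $C2^{C\ell}$ distinct functions $\Delta_\ell(x,t,\cdot)$ as $(x,t)$ varies.

As is usual in multilevel methods [10], we share the error among the levels so as to minimize the cost. For $0\le\ell\le J$, put
$$u_\ell=\ell+1+\log\tfrac1p,\qquad b_\ell=(u_\ell\delta_\ell^{1-\kappa})^{1/3},\qquad e_\ell=\frac{\delta_J\,b_\ell}{\sum_{i\le J}b_i},\qquad n_\ell=\Big\lceil\frac{C_1u_\ell\delta_\ell}{e_\ell^2}\Big\rceil.$$
Reserve $n_\ell$ labels for level $\ell$. Let $\bar\Delta_\ell(x,t)$ be the mean of $\Delta_\ell$ over these seeds, and put $\bar F_j=\sum_{\ell\le j}\bar\Delta_\ell$.

We have $e_\ell\le\delta_\ell$. For $C_1$ large, Bernstein's inequality and a union bound give $\sup_{x,t}|\bar\Delta_\ell-\mathbb E\Delta_\ell|\le e_\ell$, except with probability $p2^{-\ell-1}$. Also $\mathbb E\bar F_j(x,t)=\mathbb P(g^{\delta_j}(x,\omega)\le t)$ is within $C_+\delta_j$ of $F_x(t)$. Put $K_0=C_++1$. With probability at least $1-p$,
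$$\sup_{x,t}|\bar F_j(x,t)-F_x(t)|\le K_0\delta_j\qquad\text{for all }j\le J. \tag{9}$$
This event depends only on the seeds and not on the calls made.

#### 5.4.2. Screening one seed

Put $K=4K_0/C_-$. A seed of level $0$ is called at all the nodes of $\Pi_1$, and we set $\hat\Delta_0=\Delta_0$.

For a seed $\omega$ of level $\ell\ge1$, fix a *schedule* $1=a_0\ge a_1\ge\dots\ge a_r=\delta_\ell$. Suppose that, for $1\le q<r$, a function $\hat\theta_q$ is available after step $q$, and that
$$\|\hat\theta_q-\theta^*\|_\infty\le Ka_q. \tag{10}$$

Start from $Z_0=I$. At step $q$, call the seed at the nodes of the $a_q$-cells that meet $Z_{q-1}$. If $q<r$, put
$$Z_q=\{x\in Z_{q-1}:\ |g^{a_q}(x,\omega)-\hat\theta_q(x)|\le(2K+3)a_q\}.$$
At step $r$, also call the nodes of the $2\delta_\ell$-cells that meet $Z_{r-1}$. Each step is one batch. At the end we know
$$\hat\Delta_\ell(x,t,\omega):=\Delta_\ell(x,t,\omega)\mathbf 1_{x\in Z_{r-1}}.$$

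If $x$ is discarded at step $q$, then (10) gives $|g(x,\omega)-\theta^*(x)|>(K+2)a_q\ge(K+2)\delta_\ell$. By (8),
$$\hat\Delta_\ell(x,t,\omega)=\Delta_\ell(x,t,\omega)\qquad\text{whenever }|t-\theta^*(x)|\le K\delta_\ell. \tag{11}$$

On $Z_{q-1}$ we have $|g-\theta^*|\le Ca_{q-1}$. By (1), a cell with centre $z$ is therefore used at step $q$ only if
$$|g(z,\omega)-\theta^*(z)|\le C(a_{q-1}+a_q^{\sigma/s}).$$
So, under (10), the number of calls is bounded by a function of $\omega$ alone. By A2, the expectation of this function is at most
$$C\sum_{q=1}^r a_q^{-d/s}\big(a_{q-1}+a_q^{\sigma/s}\big). \tag{12}$$

Our schedules will make (12) at most $C\delta_\ell^{-\kappa}$. The number of calls of the stage is then dominated by a variable whose expectation is at most
$$C\sum_\ell n_\ell\delta_\ell^{-\kappa}\le C4^J\Big(\sum_\ell b_\ell\Big)^3\le C\begin{cases}4^Ju_0&\text{if }\kappa<1,\\ 4^J(J+1)^3u_J&\text{if }\kappa=1,\\ 2^{(1+\kappa)J}u_J&\text{if }\kappa>1.\end{cases} \tag{13}$$

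#### 5.4.3. The output of a stage

Define $\hat F_j$ like $\bar F_j$, with $\hat\Delta_\ell$ in place of $\Delta_\ell$. It is a right-continuous step function of $t$. The output $\hat\theta(x)$ is the smallest $t\in[-L,L]$ such that
$$|\hat F_j(x,t)-\alpha|\le K_0\delta_j\qquad\text{for all }j\le J. \tag{14}$$
It is $0$ if there is no such $t$.

Assume (9) and (10). By (11), $t=\theta^*(x)$ satisfies (14). Conversely, let $t$ satisfy (14). We show by induction that $|t-\theta^*(x)|\le K\delta_j/2$ for all $j\le J$.

First, $\hat F_j(x,t)=\bar F_j(x,t)$. For $j=0$ this holds by definition. For $j\ge1$ it follows from (11), since the induction hypothesis gives $|t-\theta^*(x)|\le K\delta_j$. Then (9) and (14) give $|F_x(t)-\alpha|\le2K_0\delta_j$, and A3 completes the step. Hence
$$\|\hat\theta-\theta^*\|_\infty\le K2^{-J}. \tag{15}$$

#### 5.4.4. Finitely many batches

Let $J$ be the least integer with $K2^{-J}\le\varepsilon$. Put $J_R=J$ and $J_{r-1}=\lceil J_r\tau_{r-1}/\tau_r\rceil$. Then
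$$J_q\ge J_r\tau_q/\tau_r\quad(q<r),\qquad J_r\le J\tau_r/\tau_R+R.$$

Run $R$ stages in parallel. Stage $r$ uses batches $1,\dots,r$ and outputs $\hat\theta_r$. It has depth $J_r$, $p=1/(8R)$ and $\kappa=\kappa_r$. Its schedule at level $\ell$ is
$$a_q=\delta_\ell^{\tau_q/\tau_r},\qquad0\le q\le r.$$

By (2), $a_q^{-d/s}a_{q-1}=\delta_\ell^{-1/\tau_r}$. The other term in (12) is at most $\delta_\ell^{-(d-\sigma)/s}=\delta_\ell^{-\kappa_\infty}$. So (12) is at most $C\delta_\ell^{-\kappa_r}$, as required.

With probability at least $7/8$, (9) holds for all stages. Since $2^{-J_q}\le a_q$, the conclusion (15) for the stages $q<r$ gives (10) for stage $r$. By induction, $\|\hat\theta_R-\theta^*\|_\infty\le\varepsilon$.

By (13), the last stage has the cost stated in the theorem. The earlier stages cost a strictly smaller power of $1/\varepsilon$. Indeed $\tau_r\kappa_r\le\tau_R\kappa_R$, so for $r<R$,
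$$\frac{\tau_r}{\tau_R}\big(1+\max(1,\kappa_r)\big)<1+\max(1,\kappa_R).$$
Finally, stop the procedure if it is about to exceed eight times the sum of the bounds (13). By Markov's inequality, this adds at most $1/8$ to the failure probability.

#### 5.4.5. The fully sequential case

If $\kappa_\infty<1$, then $\kappa_R<1$ for some finite $R$. If $\kappa_\infty\ge1$ and $s>1$, then $(d-1)/s>1/\tau_\infty$, so $\kappa_R=\kappa_\infty$ for some finite $R$. Both cases are already covered.

There remains the case $s\le1$ with $\kappa_\infty=d/s-1\ge1$. Run stages $r=1,\dots,J$ one after the other. Stage $r$ has depth $r$, $p=2^{-r-3}$ and $\kappa=\kappa_\infty$. Its schedule at level $\ell$ is $a_q=2^{-q}$, $0\le q\le\ell$. Then (12) is a geometric sum of order $\delta_\ell^{-\kappa_\infty}$, and (10) again follows inductively from (15). The bounds (13) grow geometrically with $r$, so the last one dominates. We truncate the budget as before. □

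### 5.5. Proof of Theorem 2.2: lower bound

#### 5.5.1. The exponent $2$

Compare the codes $U$ and $U+\eta\rho(U)$, which do not depend on $x$. Their quantiles differ by $\eta$. A procedure with $n$ calls sees at most $n$ independent outputs, so the divergence is at most $Cn\eta^2$. Pinsker's inequality gives $n\ge c\eta^{-2}$.

#### 5.5.2. Hidden signs

The next two families have the form
$$g(x,\omega)=g_0(x,\omega)+\frac\eta2\sum_{j=1}^m\zeta_jG_j(x,\omega).$$
The signs $\zeta_j\in\{-1,1\}$ are independent components of the seed, with $\mathbb E\zeta_j=\frac12\mathbf 1_{j\in S}$. The functions $g_0$ and $G_j$ depend only on the other components, whose law does not depend on $S$. For each $(x,\omega)$, at most one $G_j$ is nonzero.

We give the procedure more information than it is entitled to. A call $(x,i)$ reveals the components of $\omega_i$ that enter $g_0$ and the $G_j$ at $x$. It also reveals $\zeta_j$ if $G_j(x,\omega_i)\ne0$. Let $T_j$ be the number of labels for which $\zeta_j$ is revealed. Only the first revelation of each such sign contributes to the chain rule. For $j\notin S$, we get
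$${\rm KL}(P_S\|P_{S\cup\{j\}})=\tfrac12\log\tfrac43\cdot\mathbb E_ST_j,\qquad\text{hence}\quad D\le\max_S\ \mathbb E_S\sum_jT_j. \tag{16}$$

Let $\chi(v)=\max(1-|v|,0)$. For $\phi\in[0,1]$ and $\zeta=\pm1$, the map
$$v\mapsto v+\tfrac12\zeta\phi\,\chi(v) \tag{17}$$
has slopes in $[1/2,3/2]$. For $\phi=1$, it vanishes at $v=-\zeta/3$.

In both families, once the other components are fixed, the output is an increasing function of $U$ with these slopes. It differs from $U$ by at most $\alpha_0+o(1)$, and $F_x(\alpha)=\alpha+O(\eta)$. By (3) and Lemma 5.3, the codes belong to $\mathcal G$ when $\Lambda$ is large and $\eta$ is small.

#### 5.5.3. The exponent $1+(d-1)/s$

For $d=1$, this bound is weaker than $\varepsilon^{-2}$. Let $d\ge2$ and write $x=(x_1,x')$. An index $j$ is a pair $(u,Q)$. Here $u$ ranges over a grid of step $2\eta$ in $[\alpha-\alpha_0+\eta,\alpha-\eta]$, and $Q$ ranges over a grid of disjoint cubes of side $\Lambda\eta^{1/s}$ in $[0,1]^{d-1}$. Thus $m\asymp\eta^{-1-(d-1)/s}$. With an independent uniform sign $B$, put
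$$g_0=U+\alpha_0Bx_1,\qquad G_j=\mathbf 1_{B=1}\,\chi\Big(\frac{U-u}\eta\Big)\varphi_Q(x').$$

Let $z_j$ be the point with $x_1=(\alpha-u)/\alpha_0$ and $x'$ at the centre of $Q$. If $B=1$, then by (17) the output at $z_j$ is at most $\alpha$ exactly when $U\le u-\eta\zeta_j/3$. If $B=-1$, the condition is $U\le2\alpha-u$. Therefore
$$F_{z_j}(\alpha)=\alpha-\frac\eta{12}\mathbf 1_{j\in S},$$
and the surfaces are $\eta/24$ apart. A call reveals at most one of the $\zeta_j$, so $D\le n$ by (16). For any number of batches, Lemma 5.2 gives
$$n\ge c\,\eta^{-1-(d-1)/s}\log(1/\eta).$$

#### 5.5.4. The exponent $1+1/\tau_R$

Let $R$ be finite, and put $\eta_r=\eta^{\tau_r/\tau_R}$ for $0\le r\le R$. We build a tree of cubes. Generation $0$ is $I$. For $r\ge1$, generation $r$ is obtained by packing the middle of each cube of generation $r-1$ with a grid of disjoint cubes of side $\Lambda\eta_r^{1/s}$. All cubes of one generation have the same number of children. Since $\eta_r/\eta_{r-1}\to0$, generation $r$ has $m_r\asymp\eta_r^{-d/s}$ cubes. The indices $j$ are the $m=m_R$ leaves $Q_j$, with centres $z_j$.

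Attach an independent variable $\xi_Q$, uniform on $[-1,1]$, to each cube of generations $1$ to $R-1$. Put $\xi_I=U$ and
$$g_0(x)=U+\sum_{r=1}^{R-1}\eta_r\sum_{Q\text{ of generation }r}\xi_Q\varphi_Q(x).$$
The function $g_0$ is constant on each leaf $Q_j$. Denote this constant by $\alpha+V_j$, and put $G_j=\chi(V_j/\eta)\varphi_{Q_j}$. By (17),
$$F_{z_j}(\alpha)=\mathbb P(V_j\le-\eta\zeta_j/3)=\alpha-\frac\eta6\mathbf 1_{j\in S}.$$
So the surfaces are $\eta/12$ apart. Apart from a possible sign, a call $(x,i)$ reveals exactly the variables $\xi_Q(\omega_i)$ with $x\in Q$.

We now bound $\sum_jT_j$. For a leaf $j$, let $I=Q^0\supset\dots\supset Q^R=Q_j$ be its chain of ancestors. Say that a call $(x,i)$ is *blind for $(r,j)$*, with $1\le r\le R$, if $x\in Q^r$ and the label $i$ was not called in $Q^{r-1}$ during any earlier batch.

Suppose that $\zeta_j(\omega_i)$ is revealed. Then $|V_j(\omega_i)|<\eta$, and the label $i$ is called in $Q^R$. Let $t_r$ be the first batch in which it is called in $Q^r$. We have
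$$1\le t_0\le t_1\le\dots\le t_R\le R.$$
Hence $t_{r-1}=t_r$ for some $r$, and some call with label $i$ is blind for $(r,j)$. It follows that $\sum_jT_j$ is at most the number of triples (call, $r$, $j$) in which the call is blind for $(r,j)$ and its seed satisfies $|V_j|<\eta$.

Whether a call is blind is decided before its batch is answered. At that time $\xi_{Q^{r-1}}(\omega_i)$ has not been revealed. Given the past, it is therefore still uniform and independent of the other components. It enters $V_j$ with coefficient $\eta_{r-1}$. So the conditional probability that $|V_j|<\eta$ is at most $2\eta/\eta_{r-1}$.

For a given call and a given $r$, at most $m/m_r$ leaves are concerned. By (2), $m_r\eta_{r-1}\asymp\eta^{-1/\tau_R}$ for every $r$. Thus
$$\mathbb E_S\sum_jT_j\ \le\ n\sum_{r=1}^R\frac m{m_r}\,\frac{2\eta}{\eta_{r-1}}\ \le\ Cnm\,\eta^{1+1/\tau_R}.$$
By (16) and Lemma 5.2, $n\ge c\,\eta^{-1-1/\tau_R}\log(1/\eta)$.

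Finally, let $R=\infty$. If $s\ge d$, then $1/\tau_\infty=0$ and the bound follows from 5.5.1. If $s<d$, then $1+1/\tau_\infty=d/s$. Use the family built for one batch, which has $m\asymp\eta^{-d/s}$, with the trivial bound $\sum_jT_j\le n$. Lemma 5.2 gives $n\ge c\,\eta^{-d/s}\log(1/\eta)$.

Together, 5.5.1, 5.5.3 and 5.5.4 prove the lower bound of Theorem 2.2. □

### 5.6. Proof of Remarks 2.1 and 2.2

*Remark 2.1.* The argument of 5.5.1 is unchanged. In 5.5.3 and 5.5.4, there are disjoint sets of equal volume of order $1/m$, one for each $j$, with the following property. On the set $j$, the function $\theta_S^*$ lies $c\eta$ above or $c\eta$ below a fixed threshold, according to whether $j\in S$. In 5.5.4, take the middles of the leaves. In 5.5.3, take $x'$ in the middle of $Q$ and $x_1$ within $\eta/12$ of its value at $z_j$, and use that $\theta_S^*$ is $\alpha_0$-Lipschitz in $x_1$.

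Decide each index by a majority, in volume, on its set. If the $L^1$ error is a small enough multiple of $\eta$, at most $m/10$ decisions are wrong. The expected number of errors is then at most $0.35\,m$. Assouad's argument shows that the total variation between $P_S$ and $P_{S\cup\{j\}}$ is at least $0.3$ on average over the pairs with $j\notin S$. By Pinsker's inequality, $D\ge cm$. This replaces Lemma 5.2, at the price of the logarithm. □

*Remark 2.2.* Take the cubes of 5.3.1. According to a fair coin, the trajectory is $U$ or $\alpha+\eta\sum_j\zeta_j\varphi_{Q_j}$. The signs are independent, with $\mathbb P(\zeta_j=-1)=\alpha-\frac\eta2\mathbf 1_{j\in S}$. Assumption A1 follows from (3). Assumption A3 holds because the output law dominates half the uniform law and $|\theta_S^*-\alpha|\le\eta$.

At the centre of $Q_j$, the quantile is $\alpha+\frac\eta2\mathbf 1_{j\in S}$. A call reveals at most one sign, which contributes $O(\eta^2)$ to the divergence. So $D\le Cn\eta^2$, and Lemma 5.2 concludes. □

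## 6. Appendix

The main constants are collected here.

### 6.1. Constants of the model

- $L$, $C_+$ and $C_-$ are the constants of A1, A2 and A3.
- $\sigma=\min(s,1)$ and $\alpha_0=\min(\alpha,1-\alpha)/4$.

### 6.2. Exponents

- $\nu=\max(2+d/s,1+d)$.
- $\tau_R=\sum_{i=1}^R(s/d)^i$ and $\kappa_R=\max\{(d-1)/s,1/\tau_R\}$.

### 6.3. Constants of the proofs

- The upper bounds use $M_0=4\lceil s\rceil$, $K_0=C_++1$ and $K=4K_0/C_-$.
- The affine lower bound uses an odd $M>d$, $k_0=2d+4$ and $\lambda=1/(2k_0)$.

## References

[1] P. K. Bhattacharya and A. K. Gangopadhyay. Kernel and nearest-neighbor estimation of a conditional quantile. *Ann. Statist.*, 18:1400–1415, 1990.

[2] R. Beran, A. Feuerverger and P. Hall. On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.*, 24:2569–2592, 1996.

[3] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

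[4] P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.*, 19:760–777, 1991.

[5] X. Chen, B. Ankenman and B. L. Nelson. The effects of common random numbers on stochastic kriging metamodels. *ACM Trans. Model. Comput. Simul.*, 22(2), 2012.

[6] S. Crépey, N. Frikha, A. Louzi and J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

[7] D. Elfverson, D. Estep, F. Hellman and A. Målqvist. Uncertainty quantification for approximate p-quantiles for physical models with stochastic inputs. *SIAM/ASA J. Uncertain. Quantif.*, 2:826–850, 2014.

[8] D. Elfverson, F. Hellman and A. Målqvist. A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA J. Uncertain. Quantif.*, 4:312–330, 2016.

[9] M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.*, 3:267–295, 2015.

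[10] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24:259–328, 2015.

[11] A.-L. Haji-Ali, J. Spence and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148.

[12] S. Heinrich. Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

[13] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15:317–341, 1999.

[14] T. Labopin-Richard, F. Gamboa and A. Garivier. Conditional quantile sequential estimation for stochastic codes. arXiv:1508.06505, version dated December 11, 2015.

[15] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016. (Batch schedules whose exponents are geometric sums, as in 5.4.4, appear there for bandits.)

[16] M. Plumlee and R. Tuo. Building accurate emulators for stochastic simulations via quantile kriging. *Technometrics*, 56:466–473, 2014.

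[17] I. Rosenbaum and J. Staum. Multilevel Monte Carlo metamodeling. In *Proceedings of the Winter Simulation Conference*, 2013.

[18] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
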